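\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,float}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\setlist[enumerate,1]{label=(\roman*)}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}

\title{The Boosted DC Algorithm on both sides of the\\ copositivity threshold of random matrices}
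\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Difference of Convex functions Algorithm (DCA) and its boosted version (BDCA) are local methods. On a nonconvex quadratic program, their theory provides a Karush--Kuhn--Tucker (KKT) point and a linear rate with unspecified constants. We prove global and dimension-free guarantees on the nonnegative orthant when the Hessian is $Q=tI-W$, where $W$ is a symmetric Gaussian matrix of order $n$ with limiting spectrum $[-2,2]$, and the parameter of the DC decomposition stays bounded. For large $n$, such a matrix is indefinite if $|t|<2$, and its copositivity threshold is $t=\sqrt2$.
Let $\sqrt2<t\le3$ and let the linear term satisfy a balance condition, as every nonpositive vector does. Then, with probability exponentially close to one, the problem has a single KKT point, and both algorithms converge to the global minimizer from every feasible point at a linear rate independent of $n$. The condition on the linear term cannot be dropped.
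For $t\le\sqrt2-\gamma$ and no linear term, both algorithms, started at a point with independent and identically distributed sub-Gaussian entries, certify that $Q$ is not copositive within $O(\gamma^{-3}\log^2(2/\gamma))$ iterations, with probability tending to one. This second result also holds for sub-Gaussian Wigner matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the quadratic program
\begin{equation}\label{eq:P}\tag{$\mathcal{P}_q$}
\left\{\begin{array}{ll}
\displaystyle\min_{x\in\RR^n}& \phi(x):=\frac12\ip{Qx,x}+\ip{q,x}\vspace{1ex}\\
\text{s.t.}& x_i\ge0,~i=1,\ldots,n,
\end{array}\right.
\end{equation}
where $Q$ is symmetric and possibly indefinite. The matrix $Q$ is \emph{copositive} if $\ip{Qx,x}\ge0$ for all $x\geq0$, that is, if the origin solves $(\mathcal P_0)$. Deciding this is co-NP-complete~\cite{Murty}, and even approximating a local minimizer of a quadratic function on a polytope is NP-hard~\cite{AZ}.

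In practice, such problems are often handled with the DC Algorithm (DCA), see~\cite{An2018}. D\"ur and Hiriart-Urruty~\cite{Durr} proposed it as a heuristic for disproving copositivity. Arag\'on Artacho, Campoy and Vuong~\cite{ACV} extended the Boosted DC Algorithm (BDCA) of~\cite{AFV} to linear constraints and applied it to the same test. Building on~\cite{LuoTseng,Tuan}, they proved that BDCA converges R-linearly to a KKT point of every quadratic program that has a solution and a Slater point. These results do not say whether the limit is a global minimizer, how the rate depends on the dimension, or whether the test finds a negative value when one exists. Later worst-case bounds, such as those in~\cite{AKT}, measure stationarity or assume a Polyak--\L{}ojasiewicz inequality. By the hardness results above, the three questions cannot be expected to have favorable answers for all data.

Our purpose is to answer them for the basic random model $Q=tI-W$, where $W$ belongs to the Gaussian orthogonal ensemble (GOE), scaled so that its limiting spectrum is $[-2,2]$. By a theorem of Montanari and Richard~\cite{MR}, with high probability $Q$ is strictly copositive if $t>\sqrt2$, while \eqref{eq:P} is unbounded below if $t<\sqrt2$. For $\sqrt2<t<2$, a positive fraction of the eigenvalues of $Q$ is negative. In that range the doubly nonnegative relaxation of~\eqref{eq:P} is unbounded below, by a result of Bandeira, Kunisky and Wein~\cite{BKW}, who also conjecture that certifying copositivity there takes essentially exponential time. We show that the unmodified algorithms nevertheless succeed at any fixed distance $\gamma\in{]0,1]}$ from the threshold, on either side. In both statements the parameter $\sigma$ of the DC decomposition is kept bounded.
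\begin{enumerate}
\item Let $\sqrt2+\gamma\le t\le3$ and let $q$ be \emph{balanced} (Assumption~\ref{as:q}); for example, $q$ may be any nonpositive vector. With probability exponentially close to one, \eqref{eq:P} has exactly one KKT point, and the Luo--Tseng error bound holds on the whole orthant with a constant independent of $n$. Hence, from every starting point and for all trial step-sizes, BDCA reduces the gap to the \emph{global} minimum by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations (Theorem~\ref{th:above}). Without a condition on $q$, there may be several local minimizers (Proposition~\ref{prop:example}).
\item Let $t\le\sqrt2-\gamma$ and $q=0$. From a random starting point (Assumption~\ref{as:start}), the test of~\cite{Durr,ACV} finds a negative value within $O(\gamma^{-3}\log^2(2/\gamma))$ iterations, with probability tending to one (Theorem~\ref{th:below}). Here $W$ may be any sub-Gaussian Wigner matrix.
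\end{enumerate}

The closest algorithmic result is in~\cite{MR}, where a message passing algorithm designed for the Gaussian model approximately maximizes $\ip{Wx,x}$ over nonnegative unit vectors. Its analysis depends on a correction term that DCA does not have. Statement~(ii) shows that the plain projected power iteration reaches the same value. For $q\le0$, the KKT points of~\eqref{eq:P} are the uninvadable equilibria of a Lotka--Volterra system with symmetric random interactions. Their uniqueness down to $t=\sqrt2$ was predicted by nonrigorous methods~\cite{DO,Bunin,BBC}, whereas the rigorous treatment that we know of~\cite{AHMN} requires $t>2$, where $\phi$ is convex. Statement~(i) proves this prediction. Other average-case results concern pivoting methods under sign-invariant distributions~\cite{Todd}, or regimes in which a convex relaxation is exact~\cite{BY,Chen}.

The proof of~(i) is a first-moment computation of Kac--Rice type. This approach to showing that a random landscape is trivial is used in~\cite{FLD} for quadratic functions on the sphere. The idea of controlling \emph{approximate} critical points in order to analyze algorithms is taken from Huang and Sellke~\cite{HS}, who treat smooth functions on products of spheres. A nonrigorous count for nonsymmetric Lotka--Volterra systems appears in~\cite{Ros}. Here we must handle $2^n$ faces, degenerate points and a deterministic linear term. The proof of~(ii) rewrites the iteration as a message passing algorithm, as in~\cite{CMW}. Its main step is to observe that the resulting memory coefficients are nonnegative, and that this prevents the iteration from stalling at a nonoptimal value.

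Section~\ref{sec:pre} contains the assumptions and the probabilistic tools. Section~\ref{sec:BDCA} recalls the algorithm and gives a deterministic criterion for a global error bound. Statements~(i) and~(ii) are proved in Sections~\ref{sec:above} and~\ref{sec:below}, and Section~\ref{sec:conclusions} lists some open questions.

\section{Preliminaries}\label{sec:pre}
For $x\in\RR^n$ we write $x^+:=\max\{x,0\}$ and $x^-:=\max\{-x,0\}$, componentwise. Given $S\subseteq\{1,\ldots,n\}$, we denote by $\RR^S$ the corresponding coordinate subspace, by $x_S$ the projection of $x$ onto it, and by $Q_S$ the principal submatrix. We also set
$$O_S:=\{z\in\RR^n\mid z_S\ge0,\ z_{S^c}\le0\}.$$
Matrices carry the operator norm unless stated otherwise. A vector $x$ is a \emph{KKT point} of~\eqref{eq:P} if
\begin{equation}\label{eq:KKT}
x\ge0,\qquad Qx+q\ge0,\qquad\ip{Qx+q,x}=0.
\end{equation}
For such a point, the set $S(x,q):=\{i\mid (Qx+q)_i=0\}$ contains the support of $x$.

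A \emph{Wigner matrix} is a symmetric matrix $W$ of order $n$ for which the variables $\sqrt n\,W_{ij}$, $i\le j$, are independent and centered, those with $i<j$ have a common sub-Gaussian law of variance one, and those with $i=j$ have a common sub-Gaussian law. The two laws do not depend on $n$. If they are $\mathcal N(0,1)$ and $\mathcal N(0,2)$, then $W$ is a \emph{GOE matrix}. The extreme eigenvalues of a Wigner matrix converge in probability to $\pm2$, and its mean spectral distribution converges, together with its second moment, to the semicircle law $\nu(dx):=\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$; see~\cite{AGZ}.

Throughout the paper, $Q=tI-W$ and $\gamma\in{]0,1]}$. The first two assumptions below are used in Section~\ref{sec:above}, and the third one in Section~\ref{sec:below}.

\begin{assumption}\label{as:W}
$W$ is a GOE matrix and $\sqrt2+\gamma\le t\le3$.
\end{assumption}

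\begin{assumption}\label{as:q}
The deterministic vector $\bar q\in\RR^n$ is \emph{balanced}, that is, $\|\bar q^+\|\le\|\bar q^-\|$ and
\begin{equation}\label{eq:balanced}
\sum_{i=1}^n\bar q_i\,e^{-\tau\bar q_i^2}\le0,\quad\text{for all }\tau\ge0.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:start}
$W$ is a Wigner matrix. The starting point $x_0$ is a positive multiple of a vector, independent of $W$, whose entries are independent copies of a fixed sub-Gaussian variable $X_0\ge0$ with $\EE X_0^2>0$.
\end{assumption}

\begin{remark}\label{rem:assumptions}
The bound $t\le3$ only fixes constants, since $\phi$ is strongly convex with high probability for $t>2$. Every nonpositive vector is balanced, and so is every $\bar q$ such that $-\bar q$ is a permutation of $\bar q$.

Theorem~\ref{th:above} covers all $q$ within a fixed relative distance of $\bar q$. It therefore applies, with probability tending to one, when $q$ is independent of $W$ and has independent entries with a fixed symmetric law of finite positive variance. Indeed, if $q_{(1)}\le\cdots\le q_{(n)}$ are the ordered entries, then $\bar q_{(i)}:=\frac12(q_{(i)}-q_{(n+1-i)})$ defines a balanced vector. We have $\|q-\bar q\|=o(\sqrt n)$, because the empirical laws of $q$ and $-q$ have the same limit in the quadratic Wasserstein distance.

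Assumption~\ref{as:start} allows the vector of ones, as well as a uniformly distributed point of the nonnegative part of the unit ball.
\end{remark}

We need two classical Gaussian inequalities; see~\cite{AT,AGZ}. If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\EE e^{f(g)-\EE f(g)}\le e^{L^2/2}$. Hence, if $W$ is a GOE matrix, or its compression to a fixed subspace, and $f$ is $L$-Lipschitz for the Frobenius norm, then
\begin{equation}\label{eq:conc}
\EE e^{f(W)-\EE f(W)}\le e^{L^2/n}\quad\text{and}\quad\PP\big(f(W)\ge\EE f(W)+r\big)\le e^{-nr^2/(4L^2)},\quad r\ge0.
\end{equation}
The second one is the following instance of the Sudakov--Fernique inequality.

\begin{lemma}\label{lem:SF}
Let $W$ be a GOE matrix, $V\subseteq\RR^n$ a subspace and $g\sim\mathcal N(0,I_V/n)$. If $K\subset\RR\times V$ is compact and $f:K\to\RR$ is continuous, then
$$\EE\min_{(r,v)\in K}\{f(r,v)-\ip{Wv,v}\}\ge\EE\min_{(r,v)\in K}\{f(r,v)-2\|v\|\ip{g,v}\}.$$
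\end{lemma}
\begin{proof}
The two processes have the same mean. The variance of the increment between $v$ and $w$ is larger for the second process, by the amount
$$\tfrac2n\big(\|v\|^2-\|w\|^2\big)^2+\tfrac4n\big(\|v\|\|w\|-\ip{v,w}\big)^2\ge0.$$
Thus, the Sudakov--Fernique inequality~\cite[Theorem~2.2.3]{AT} applies.
\end{proof}

As in~\cite{MR}, Lemma~\ref{lem:SF} gives $\EE\lambda_{\max}(W)\le2$ and
\begin{equation}\label{eq:sqrt2}
\EE\max\{\ip{Wx,x}\mid x\ge0,\ \|x\|=1\}\le2\,\EE\|g^+\|\le\sqrt2.
\end{equation}
By~\eqref{eq:conc}, under Assumption~\ref{as:W} the event
\begin{equation}\label{eq:E}
\mathcal E:=\Big\{\|Q\|\le6\ \text{ and }\ \ip{Qx,x}\ge\tfrac\gamma2\|x\|^2\text{ for all }x\ge0\Big\}
\end{equation}
has probability at least $1-3e^{-\gamma^2n/16}$.

Our last tool is the state evolution theorem. It goes back to~\cite{Bolt,BM} for Gaussian matrices, and the version below is a special case of the theorem for generalized Wigner matrices in~\cite{WZF}. Functions are applied to vectors row by row.

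\begin{lemma}\label{lem:SE}
Let $W$ be a Wigner matrix. Let $\omega\in\RR^n$ be independent of $W$, with entries that are independent copies of a sub-Gaussian variable $\Omega$, and let $f_k:\RR^{k+1}\to\RR$, $k\ge0$, be Lipschitz. Define recursively a centered Gaussian sequence $\{Z_k\}$, independent of $\Omega$, by
$$X_k:=f_k(\Omega,Z_0,\ldots,Z_{k-1}),\qquad\EE Z_jZ_k=\EE X_jX_k,$$
and suppose that the $X_k$ are linearly independent in $L^2$. Put $R_{k,i}:=\EE\,\partial_iX_k$ for $i<k$, where $\partial_i$ is the derivative with respect to $Z_i$, and
$$v_k:=f_k(\omega,z_0,\ldots,z_{k-1}),\qquad z_k:=Wv_k-\sum_{i<k}R_{k,i}v_i.$$
Then, for every $k$ and every continuous function $\Psi$ of at most quadratic growth, the average of the entries of $\Psi(\omega,z_0,\ldots,z_k)$ converges in probability to $\EE\Psi(\Omega,Z_0,\ldots,Z_k)$.
\end{lemma}

\begin{remark}\label{rem:indep}
Let $\mathcal G_k$ be the $\sigma$-field generated by $\Omega,Z_0,\ldots,Z_{k-1}$. In our applications $X_0\ne0$, and $X_{k+1}$ is a positive multiple of $(Z_k+G_k)^+$ for some $\mathcal G_k$-measurable $G_k$. Linear independence is then automatic. Indeed, if $X_0,\ldots,X_k$ are linearly independent, then $Z_k$ has positive conditional variance given $\mathcal G_k$. Hence $X_{k+1}$ is not $\mathcal G_k$-measurable, while $X_0,\ldots,X_k$ are.
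\end{remark}

\section{The Boosted DC Algorithm and a global error bound}\label{sec:BDCA}
As in~\cite{Durr,ACV}, we choose $\sigma>\max\{0,\lambda_{\max}(Q)\}$ and write $\phi$ as the difference of the convex functions $\frac\sigma2\|x\|^2+\ip{q,x}$ and $\frac12\ip{(\sigma I-Q)x,x}$. The DCA map is then
$$T(x):=\Big(x-\tfrac1\sigma(Qx+q)\Big)^+,$$
and its fixed points are the KKT points. With $I(x):=\{i\mid x_i=0\}$, the method of~\cite{ACV} takes the following form. It reduces to DCA when all trial step-sizes are zero.

\begin{algorithm}[H]\caption{BDCA of~\cite{ACV} applied to \eqref{eq:P}}\label{alg:BDCA}
\begin{algorithmic}[1]
\Require{$x_0\ge0$, $\alpha>0$ and $\beta\in{]0,1[}$;}
\For{$k=0,1,\ldots$}
\State $y_k\leftarrow T(x_k)$, $d_k\leftarrow y_k-x_k$, $\lambda_k\leftarrow0$; \textbf{stop} if $d_k=0$;
\If{$I(y_k)\subseteq I(x_k)$}
\State pick any trial step-size $\lambda_k\ge0$ with $y_k+\lambda_kd_k\ge0$;
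\State multiply $\lambda_k$ by $\beta$ until $\phi(y_k+\lambda_kd_k)\le\phi(y_k)-\alpha\lambda_k^2\|d_k\|^2$;
\EndIf
\State $x_{k+1}\leftarrow y_k+\lambda_kd_k$;
\EndFor
\end{algorithmic}
\end{algorithm}

The results of this section are deterministic. The first one is the usual descent estimate, together with the fact that a DCA point is a KKT point of a perturbed problem.

\begin{lemma}\label{lem:descent}
Let $x\ge0$, $y:=T(x)$, $d:=y-x$, $e:=(\sigma I-Q)d$ and $L:=\|\sigma I-Q\|$. Then $y$ is a KKT point of $(\mathcal P_{q+e})$ and
$$\phi(x)-\phi(y)\ge\frac\sigma2\|d\|^2+\frac1{2L}\|e\|^2.$$
\end{lemma}
\begin{proof}
We have $Qy+q+e=Qx+q+\sigma d=\sigma\big(x-\frac1\sigma(Qx+q)\big)^-$, which proves the first claim. It implies $\ip{Qy+q+e,d}\le0$, so
$$\phi(x)-\phi(y)=-\ip{Qy+q,d}+\tfrac12\ip{Qd,d}\ge\ip{e,d}+\tfrac12\ip{Qd,d}=\tfrac\sigma2\|d\|^2+\tfrac12\ip{e,d}.$$
Finally, $\ip{e,d}\ge\|e\|^2/L$ because $\sigma I-Q$ is positive definite.
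\end{proof}

The next criterion requires convexity only on those faces that contain an approximate KKT point.

\begin{proposition}\label{prop:criterion}
Let $m,\mu>0$, $\varepsilon\in{]0,1]}$ and $\bar q\in\RR^n$, and suppose that $\ip{Qx,x}\ge m\|x\|^2$ for all $x\ge0$. If $\bar q\ne0$, suppose also that
\begin{equation}\label{eq:stable}
Q_{S(x,q)}\succeq\mu I\quad\text{whenever }\|q-\bar q\|\le2\varepsilon\|\bar q\|\text{ and }x\text{ is a KKT point of \eqref{eq:P}}.
\end{equation}
Then, for $\|q-\bar q\|\le\varepsilon\|\bar q\|$, problem~\eqref{eq:P} has a unique KKT point $\bar x$, which is its global minimizer. Moreover, for every $e\in\RR^n$, every KKT point $y$ of $(\mathcal P_{q+e})$ satisfies
\begin{equation}\label{eq:EB}
\|y-\bar x\|\le K\|e\|,\quad\text{where }K:=\max\Big\{\frac1\mu,\frac5{m\varepsilon}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
For every $q$, the function $\phi$ is coercive on the orthant, so a global minimizer exists. By~\eqref{eq:KKT}, every KKT point satisfies
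\begin{equation}\label{eq:apriori}
\|x\|\le\|q\|/m.
\end{equation}
This settles the case $\bar q=0$. Let $\bar q\ne0$, and let $B$ be the closed ball with center $\bar q$ and radius $2\varepsilon\|\bar q\|$.

Fix $q\in B$, a KKT point $x$, and put $S:=S(x,q)$. Then $x=-Q_S^{-1}q_S$, so there are finitely many KKT points. If $x+v\ge0$, then $v_{S^c}\ge0$, and $Qx+q$ is positive on $S^c$. Thus, for some $c>0$,
$$\phi(x+v)-\phi(x)\ge c\|v_{S^c}\|+\tfrac\mu2\|v_S\|^2-2\|Q\|\|v\|\|v_{S^c}\|,$$
so $x$ is a strict local minimizer.

By Lemma~\ref{lem:descent}, every orbit of $T$ in the orthant is bounded, its steps tend to zero, and its cluster points are KKT points. As these are finitely many, the orbit converges to one of them. Each KKT point $x$ attracts a neighborhood. To see this, take a closed ball of radius $r$ around $x$ that contains no other KKT point and on whose feasible part $x$ is the strict minimizer. Take $0<r'<r$ such that $\|T(w)-x\|\le r$ when $\|w-x\|\le r'$. The feasible points of the ball at which $\phi$ is smaller than $\min\{\phi(w)\mid w\ge0,\ r'\le\|w-x\|\le r\}$ form a $T$-invariant neighborhood of $x$ in the orthant, and all orbits in it converge to $x$. Since $T$ is continuous, the basins of attraction are relatively open. They partition the orthant, which is connected, so there is only one KKT point $x(q)$.

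The map $q\mapsto x(q)$ is bounded on $B$ and has a closed graph, so it is continuous. At each point it agrees with one of finitely many linear maps of norm at most $1/\mu$. Hence it is $(1/\mu)$-Lipschitz on the convex set $B$, which gives~\eqref{eq:EB} when $\|e\|\le\varepsilon\|\bar q\|$. Otherwise, $\|q\|\le2\|e\|/\varepsilon$, and~\eqref{eq:apriori} yields $\|y-\bar x\|\le(2\|q\|+\|e\|)/m\le K\|e\|$.
\end{proof}

\section{Global linear convergence above the threshold}\label{sec:above}
We now verify~\eqref{eq:stable} for Gaussian matrices. This needs four lemmas. For $t>0$ and $\kappa\in[0,1]$, the logarithmic potential of the semicircle law is given by the classical formula
$$U(t,\kappa):=\kappa\int\log|t-\sqrt\kappa x|\,\nu(dx)=\begin{cases}
\kappa\log b+\frac12(t-b)^2,&\text{if }t\ge2\sqrt\kappa,\\
\frac14t^2+\frac\kappa2(\log\kappa-1),&\text{if }t\le2\sqrt\kappa,
\end{cases}$$
where $b:=\frac12\big(t+\sqrt{t^2-4\kappa}\big)$. For $a>0$, define the continuous functions
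\begin{align*}
H(t,a,\kappa)&:=U(t,\kappa)-\kappa\log a-\tfrac12(t-a)^2,\\
J(a,\kappa)&:=\begin{cases}\frac12\big(a^2-\kappa-\kappa\log(a^2/\kappa)\big),&\text{if }a^2\le\kappa,\\0,&\text{otherwise.}\end{cases}
\end{align*}
The difference $H-J$ will bound the exponential growth rate of the number of faces of dimension $\kappa n$ that contain an approximate KKT point.

\begin{lemma}\label{lem:scalar}
If $a>t/2$, then $H(t,a,\kappa)\le J(a,\kappa)$, and equality implies $t^2-4\kappa=(2a-t)^2$.
\end{lemma}
\begin{proof}
We have $\partial H/\partial a=t-a-\kappa/a$. If $t\ge2\sqrt\kappa$, then $J=0$ and this derivative equals $-(a-b)(a-t+b)/a$, where $a-t+b>0$. Since $H=0$ at $a=b$, we get $H<0$ unless $a=b$, and in that case $2a-t=\sqrt{t^2-4\kappa}$.

If $t<2\sqrt\kappa$, then
$$H=-(a-t/2)^2+\tfrac12\big(a^2-\kappa-\kappa\log(a^2/\kappa)\big).$$
For $a\le\sqrt\kappa$ this gives $H-J=-(a-t/2)^2<0$. As $H$ is decreasing in $a$, for $a>\sqrt\kappa$ we obtain $H<-(\sqrt\kappa-t/2)^2<0=J$.
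\end{proof}

The second lemma bounds a regularized determinant by concentration, as in~\cite{GZ}.

\begin{lemma}\label{lem:det}
Let $\eta\in{]0,1]}$ and $t\in[1,3]$. Let $W'$ be the compression of a GOE matrix to a fixed subspace of dimension $k-1$, where $1\le k\le n$, and put $D':=\det\big((tI-W')^2+\eta^2I\big)^{1/2}$. If $n$ exceeds a threshold depending only on $\eta$, then
$$(\EE D'^2)^{1/2}\le\exp\big(n\,[U(t,k/n)+2\eta]\big).$$
\end{lemma}
\begin{proof}
The function $\ell(x):=\frac12\log(x^2+\eta^2)$ is $\frac1{2\eta}$-Lipschitz. Hence $\log D'=\operatorname{tr}\ell(tI-W')$ is $\frac{\sqrt n}{2\eta}$-Lipschitz in $W'$, and~\eqref{eq:conc} gives $\EE D'^2\le\exp(2\,\EE\log D'+\eta^{-2})$.

Let $w_j$ be the Kantorovich distance between $\nu$ and the mean spectral distribution of a GOE matrix of order $j$. Since $w_j\to0$, we have $\max_{j\le n}jw_j=o(n)$. The matrix $W'$ is $\sqrt{(k-1)/n}$ times a GOE matrix of order $k-1$, so with $\kappa:=k/n$,
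$$\EE\log D'=n\kappa\int\ell(t-\sqrt\kappa x)\,\nu(dx)+o(n),$$
uniformly in $k$ and $t$. The density of $\nu$ is at most $1/\pi$ and $\int_\RR(\ell(x)-\log|x|)\,dx=\pi\eta$. Therefore $\kappa\int\ell(t-\sqrt\kappa x)\,\nu(dx)\le U(t,\kappa)+\eta$.
\end{proof}

The third lemma controls the smallest eigenvalue once one row is prescribed.

\begin{lemma}\label{lem:border}
Let $W$ be a GOE matrix, $t\in[1,3]$ and $p\in\RR$. Let $V$ be a subspace of dimension at most $\kappa n\le n$, and let $\xi\in V$ with $\|\xi\|\le10$. Define
$$\tilde\lambda:=\min\big\{pr^2+2r\ip{\xi,v}+t\|v\|^2-\ip{Wv,v}\ \big|\ (r,v)\in\RR\times V,\ r^2+\|v\|^2=1\big\}.$$
Then, for an absolute constant $C$,
$$\EE\tilde\lambda\ge\min\Big\{p-\frac2t\|\xi\|^2,\ \frac t2-\frac{2\kappa}t\Big\}-\frac C{\sqrt n}.$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:SF}, we may replace $\ip{Wv,v}$ by $2\|v\|\ip{g,v}$. Using $2\ip{w,v}\ge-\frac t2\|v\|^2-\frac2t\|w\|^2$ with $w=r\xi-\|v\|g$, the resulting expression is at least
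$$r^2\Big(p-\frac2t\|\xi\|^2\Big)+\|v\|^2\Big(\frac t2-\frac2t\|g\|^2\Big)-\frac2t|\ip{\xi,g}|.$$
It remains to note that $\EE(\|g\|^2-\kappa)^+\le\sqrt{2/n}$ and $\EE|\ip{\xi,g}|\le10/\sqrt n$.
\end{proof}

The fourth lemma performs the sum over the faces. It is the only place where~\eqref{eq:balanced} is used.

\begin{lemma}\label{lem:sum}
Let $\Delta\in\RR^n$ be such that $\|\Delta\|\le10$ and $-\Delta$ satisfies~\eqref{eq:balanced}. Let $Y\sim\mathcal N(\Delta,I/n)$ and $\rho\in{]0,1]}$, and let $\chi_S$ be the indicator of the event $\dist(Y,O_S)\le\rho$. There is an absolute constant $C$ such that the following statements hold.
\begin{enumerate}
\item For $s\in[\frac12,1]$,
$\ \sum_Ss^{-|S|/2}\,\EE\big[\chi_S\,e^{n(1-1/s)\|Y_S\|^2/2}\big]\le e^{Cn\sqrt\rho}$.
\item For $\theta\in[0,1]$,
$\ \sum_S\EE\big[\chi_S\,e^{-n\theta\ip{\Delta_S,Y-\Delta}}\big]\le e^{200n\theta^2+Cn\sqrt\rho}$.
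\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta_i:=\sqrt n\Delta_i$ and $y_i:=\sqrt nY_i\sim\mathcal N(\delta_i,1)$, and let $g\sim\mathcal N(0,1)$. We have
$$\chi_S\le e^{n\rho-n\dist(Y,O_S)^2/\rho}=e^{n\rho}\prod_{i\in S}e^{-(y_i^-)^2/\rho}\prod_{i\notin S}e^{-(y_i^+)^2/\rho}.$$
Hence, for any nonnegative functions $h_i$,
\begin{equation}\label{eq:product}
\sum_S\EE\Big[\chi_S\prod_{i\in S}h_i(y_i)\Big]\le e^{n\rho}\prod_{i=1}^n(A_i+B_i),
\end{equation}
where
$$A_i:=\EE\big[h_i(y_i)\one_{\{y_i>0\}}+\one_{\{y_i\le0\}}\big]\quad\text{and}\quad B_i:=\EE\big[(1+h_i(y_i))e^{-y_i^2/\rho}\big].$$
We will use that, for all $\delta\in\RR$,
\begin{equation}\label{eq:kink}
\EE e^{-(g+\delta)^2/\rho}=\sqrt{\tfrac\rho{\rho+2}}\;e^{-\delta^2/(\rho+2)}\le\sqrt\rho\,e^{-\delta^2/3}.
\end{equation}

To prove (i), take $h_i(y)=s^{-1/2}e^{(1-1/s)y^2/2}\le\sqrt2$. The substitution $y=\sqrt s\,g$ on the positive half-line gives
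$$A_i=\EE\exp\big(\delta_i\,[g-(1-\sqrt s)g^+]-\delta_i^2/2\big).$$
The function in brackets is $1$-Lipschitz and has mean $-c_s$, where $c_s:=(1-\sqrt s)/\sqrt{2\pi}\in[0,1]$. Gaussian concentration yields $A_i\le e^{-c_s\delta_i}$, and~\eqref{eq:kink} yields $B_i\le3\sqrt\rho\,e^{-\delta_i^2/3}\le C\sqrt\rho\,e^{-c_s\delta_i}$. Since $\sum_i\delta_i\ge0$ by~\eqref{eq:balanced}, the claim follows from~\eqref{eq:product}.

To prove (ii), take $h_i(y)=e^{-\theta\delta_i(y-\delta_i)}$. Then $A_i=\EE e^{-\theta\delta_iG}$, where $G:=g\one_{\{g>-\delta_i\}}$ has mean $e^{-\delta_i^2/2}/\sqrt{2\pi}$. If $G'$ is an independent copy of $G$, then $|G|\le|g|$ implies
$$\EE e^{r(G-\EE G)}\le\EE\cosh\big(r(G-G')\big)\le\EE\cosh(2rg)=e^{2r^2},\quad r\in\RR.$$
Thus,
$$A_i\le\bar A_i:=\exp\Big(-\tfrac\theta{\sqrt{2\pi}}\,\delta_ie^{-\delta_i^2/2}+2\theta^2\delta_i^2\Big).$$
A shift of the mean and~\eqref{eq:kink} give $B_i\le\sqrt\rho\,(1+e^{\theta^2\delta_i^2/2})\le C\sqrt\rho\,\bar A_i$. We conclude by~\eqref{eq:product}, since $\sum_i\delta_i^2\le100n$ and $\sum_i\delta_ie^{-\delta_i^2/2}\ge0$ by~\eqref{eq:balanced}.
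\end{proof}

\begin{proposition}\label{prop:key}
There are $\mu,\varepsilon,c>0$ and $n_0$, depending only on $\gamma$, with the following property. Under Assumptions~\ref{as:W} and~\ref{as:q}, if $\bar q\ne0$ and $n\ge n_0$, then $\mathcal E$ and~\eqref{eq:stable} both hold with probability at least $1-e^{-cn}$.
\end{proposition}
\begin{proof}
Set $\gamma_1:=\gamma^2/72$, $\mu:=\gamma_1/8$ and $\varepsilon:=\eta^3/22$, where $\eta>0$ is small in terms of $\gamma$ and will be fixed at the end. We write $o_\eta$ for any quantity that is bounded by a function of $(\gamma,\eta)$ tending to zero with $\eta$, provided that $n$ exceeds a threshold depending only on $(\gamma,\eta)$. For nonempty $S$, define the linear map $M_Sz:=Qz_S+z_{S^c}$.

\medskip\noindent\emph{Step 1: normalization.}
Suppose that $\mathcal E$ holds, that $\|q-\bar q\|\le2\varepsilon\|\bar q\|$, and that $x$ is a KKT point of~\eqref{eq:P}. Since $Qx+q\ge0$ and $\|\bar q^-\|\ge\|\bar q\|/\sqrt2$, we have
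$$0.6\|\bar q\|\le\|q^-\|\le\|Qx\|\le6\|x\|.$$
Thus $x\ne0$, and $-\bar q/\|x\|$ is within $2\varepsilon$ of a vector $\Delta$ from a fixed set of $O(1/\varepsilon)$ positive multiples of $-\bar q$, all of norm at most $10$. With $S:=S(x,q)$, the vector $z_0:=(x-Qx-q)/\|x\|$ satisfies $M_Sz_0=-q/\|x\|$. Hence
\begin{equation}\label{eq:z0}
z_0\in O_S,\qquad\|(z_0)_S\|=1,\qquad\|M_Sz_0-\Delta\|\le22\varepsilon=\eta^3.
\end{equation}
Fix one such $\Delta$. Let $\mathcal B_S$ be the event that $\mathcal E$ holds, $\lambda_{\min}(Q_S)<\mu$, and some $z_0$ satisfies~\eqref{eq:z0}. It suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{S\ne\emptyset}\PP(\mathcal B_S)\le e^{n(-c_0+o_\eta)}
\end{equation}
for some $c_0>0$ depending only on $\gamma$.

\medskip\noindent\emph{Step 2: an approximate solution produces a large integral.}
Fix $S$, put $k:=|S|$ and $\kappa:=k/n$, and suppose that $\mathcal B_S$ occurs. Let $\psi$ be the density of $\mathcal N(0,\eta^4I/n)$ on $\RR^n$, and let $D:=\det(Q_S^2+\eta^2I)^{1/2}$. Then
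$$\zeta\mapsto D\,\psi(M_S\zeta)\,e^{-n\|\zeta_S\|^2/(2\eta^2)}$$
is a probability density on $\RR^n$. Under it, $\zeta_S$ and $(M_S\zeta)_{S^c}$ are independent centered Gaussian vectors with covariances $\frac{\eta^4}n(Q_S^2+\eta^2I)^{-1}$ and $\frac{\eta^4}nI$. In particular, the means of $\|\zeta_S\|^2$ and $\|M_S\zeta\|^2$ are at most $\eta^2$ and $\eta^4$. By Markov's inequality, the symmetric set
$$\Gamma:=\{\zeta\mid\|\zeta_S\|\le2\eta,\ \|M_S\zeta\|\le2\eta^2\}$$
has mass at least $\frac12$. For $\|w\|\le\eta^3$ we have $\frac12(\psi(w+v)+\psi(w-v))\ge e^{-n\eta^2/2}\psi(v)$. Therefore
\begin{equation}\label{eq:lower}
D\int_{z_0+\Gamma}\psi(M_Sz-\Delta)\,dz\ge\tfrac12e^{-n\eta^2/2}.
\end{equation}

To each $z$ with $z_S\ne0$ we associate
$$u:=z_S/\|z_S\|,\qquad p:=\ip{\Delta,u},\qquad V:=\RR^S\cap u^\perp,\qquad\xi:=\Delta_S-pu\in V.$$
We also associate to it the compression $W'$ of $W$ to $V$, and the variables $D'$ and $\tilde\lambda$ of Lemmas~\ref{lem:det} and~\ref{lem:border}.

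Every $\zeta\in\Gamma$ has norm at most $16\eta$, because $\|Q\|\le6$. Moreover, \eqref{eq:E} and~\eqref{eq:z0} give $\ip{\Delta,(z_0)_S}\ge\gamma/2-\eta^3$. Hence, for small $\eta$, the set $z_0+\Gamma$ lies in the deterministic set
$$\mathcal Z_S:=\big\{z\ \big|\ \|z\|\le20,\ \dist(z,O_S)\le16\eta,\ |\|z_S\|-1|\le2\eta,\ p\ge\gamma/3\big\}.$$
For $z\in z_0+\Gamma$ we also have $\|(Qu)_S-\Delta_S\|\le3\eta^2+12\eta\le15\eta$. The quadratic form defining $\tilde\lambda$ therefore differs from $\ip{Q(ru+v),ru+v}$ by at most $30\eta\le\mu$ on the unit sphere, so $\tilde\lambda<2\mu$. Finally, the eigenvalues of $Q_S$ and $tI-W'$ interlace and lie in $[-6,6]$, where $\log(x^2+\eta^2)$ has bounded variation. Thus $D\le C_\eta D'$, with $C_\eta$ depending only on $\eta$. From~\eqref{eq:lower} we obtain
$$\one_{\mathcal B_S}\le e^{no_\eta}\int_{\mathcal Z_S}\psi(M_Sz-\Delta)\,D'\,\one_{\{\tilde\lambda<2\mu\}}\,dz.$$

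For fixed $z$, the first factor of the integrand depends only on $Wu$, and the others depend only on $W'$. These are independent, by orthogonal invariance. The Cauchy--Schwarz inequality and Lemma~\ref{lem:det} now give
\begin{equation}\label{eq:firstmoment}
\PP(\mathcal B_S)\le e^{n[U(t,\kappa)+o_\eta]}\int_{\mathcal Z_S}\EE\psi(M_Sz-\Delta)\;\PP(\tilde\lambda<2\mu)^{1/2}\,dz.
\end{equation}

\medskip\noindent\emph{Step 3: a change of variables.}
The number $\EE\psi(M_Sz-\Delta)$ is the density at $\Delta$ of a Gaussian vector with mean $tz_S+z_{S^c}$ and covariance $\Sigma/n$, where
$$\Sigma=(\|z_S\|^2+\eta^4)I+z_Sz_S^T=I+uu^T+O(\eta)$$
in operator norm. Put $w:=tu+z_{S^c}-\Delta$, so that $\ip{w,u}=t-p$. As $(I+uu^T)^{-1}=I-\frac12uu^T$, we have on $\mathcal Z_S$
$$\EE\psi(M_Sz-\Delta)\le\Big(\frac n{2\pi}\Big)^{n/2}\exp\Big(n\Big[-\frac12\|w\|^2+\frac14(t-p)^2+o_\eta\Big]\Big).$$
With $a_*:=(t+p)/2$, completing the square gives
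$$-\tfrac12\|w\|^2+\tfrac14(t-p)^2=-\tfrac12\|a_*u+z_{S^c}-\Delta\|^2-\tfrac12(t-a_*)^2.$$

Let $\mathcal A$ be an $\eta$-net of $[t/2+\gamma/6,7]$ with $O(1/\eta)$ points. This interval contains $a_*$, so the sets $\{z\in\mathcal Z_S\mid|a_*-a|\le\eta\}$, $a\in\mathcal A$, cover $\mathcal Z_S$. On each of them we substitute $Y:=az_S+z_{S^c}$, for which $dz=a^{-k}dY$, and we call the image $\mathcal Y_{S,a}$. Then~\eqref{eq:firstmoment} becomes
\begin{equation}\label{eq:master}
\PP(\mathcal B_S)\le\sum_{a\in\mathcal A}e^{n[H(t,a,\kappa)+o_\eta]}\;\EE\big[\one_{\{Y\in\mathcal Y_{S,a}\}}\,\pi_S(Y)^{1/2}\big],
\end{equation}
where $Y\sim\mathcal N(\Delta,I/n)$, and $\pi_S(Y)$ is the value of $\PP(\tilde\lambda<2\mu)$ for $u=Y_S/\|Y_S\|$. On $\mathcal Y_{S,a}$ we have
\begin{equation}\label{eq:Y}
\dist(Y,O_S)\le\rho:=112\eta,\qquad\|Y_S-au\|\le14\eta,\qquad\Big|a-\frac{t+p}2\Big|\le\eta,\qquad p\ge\frac\gamma3.
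\end{equation}
There are only $O(n/\eta)$ pairs $(k,a)$. To prove~\eqref{eq:goal}, we may therefore fix one pair and sum the corresponding terms of~\eqref{eq:master} over all $S$ with $|S|=k$.

\medskip\noindent\emph{Step 4: large faces.}
Suppose that $\kappa\ge t^2/4-\gamma_1$. Since $(2a-t)^2\ge\gamma^2/9=8\gamma_1$, equality is impossible in Lemma~\ref{lem:scalar}. The admissible triples $(t,a,\kappa)$ form a compact set, so $H-J\le-c_1$ on it, for some $c_1>0$ depending only on $\gamma$.

Take $s:=\min\{1,a^2/\kappa\}$, which is at least $\frac12$ because $a>1/\sqrt2$. By~\eqref{eq:Y} and Lemma~\ref{lem:sum}(i),
$$\sum_{|S|=k}\PP(Y\in\mathcal Y_{S,a})\le\exp\Big(n\Big[\frac\kappa2\log s+\Big(\frac1s-1\Big)\frac{a^2}2+o_\eta\Big]\Big)=e^{n[-J(a,\kappa)+o_\eta]}.$$
As $\pi_S\le1$, these faces contribute at most $e^{n(-c_1+o_\eta)}$.

\medskip\noindent\emph{Step 5: small faces.}
Suppose that $\kappa<t^2/4-\gamma_1$. Then $a^2>\kappa$, so $H\le0$ by Lemma~\ref{lem:scalar}. We split the expectation in~\eqref{eq:master} according to the value of $G_S:=\ip{\Delta_S,Y-\Delta}$. By Lemma~\ref{lem:sum}(ii) with $\theta=\gamma_1/400$, the events $\{G_S<-\gamma_1\}$ contribute in total at most $e^{n(-\gamma_1^2/800+o_\eta)}$.

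Now let $Y\in\mathcal Y_{S,a}$ with $G_S\ge-\gamma_1$. By~\eqref{eq:Y},
$$\|\xi\|^2=\|\Delta_S\|^2-p^2=\ip{\Delta,Y_S}-G_S-p^2=\tfrac12p(t-p)-G_S+o_\eta.$$
Since $p^2\ge8\gamma_1$ and $t\le3$, it follows that
$$p-\frac2t\|\xi\|^2=\frac{p^2+2G_S}t+o_\eta\ge2\gamma_1+o_\eta\qquad\text{and}\qquad\frac t2-\frac{2\kappa}t\ge\frac23\gamma_1.$$
By Lemma~\ref{lem:border}, the mean of $\tilde\lambda$ with respect to $W'$ is at least $\gamma_1/2$ for small $\eta$ and large $n$. As $\tilde\lambda$ is $1$-Lipschitz in $W'$ and $2\mu=\gamma_1/4$, inequality~\eqref{eq:conc} gives $\pi_S(Y)\le e^{-n\gamma_1^2/64}$. By Lemma~\ref{lem:sum}(i) with $s=1$, the events $\{G_S\ge-\gamma_1\}$ contribute in total at most $e^{n(-\gamma_1^2/128+o_\eta)}$.

This proves~\eqref{eq:goal} with $c_0:=\min\{c_1,\gamma_1^2/800\}$. We finish by fixing $\eta$ so that the term $o_\eta$ in~\eqref{eq:goal} is below $c_0/2$, and then taking $n$ large.
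\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:above}
For each $\gamma\in{]0,1]}$ there are $c,\varepsilon\in{]0,1[}$ and $C,n_0>0$ with the following property. Suppose that Assumptions~\ref{as:W} and~\ref{as:q} hold and that $n\ge n_0$. Then, with probability at least $1-e^{-cn}$, the next statements hold simultaneously for all $q$ with $\|q-\bar q\|\le\varepsilon\|\bar q\|$ and all $\sigma>\max\{0,\lambda_{\max}(Q)\}$.
\begin{enumerate}
\item Problem~\eqref{eq:P} has exactly one KKT point $\bar x$, and it is the global minimizer.
\item For all $x\ge0$,
$$\|x-\bar x\|\le C(1+\sigma)\|x-T(x)\|\quad\text{and}\quad\|x-\bar x\|^2\le C\big(\phi(x)-\phi(\bar x)\big).$$
\item For every $x_0\ge0$ and every choice of $\alpha$, $\beta$ and the trial step-sizes, Algorithm~\ref{alg:BDCA} can stop only at $\bar x$, and its iterates satisfy
$$\frac1C\|x_k-\bar x\|^2\le\phi(x_k)-\phi(\bar x)\le\Big(1-\frac c{1+\sigma}\Big)^k\big(\phi(x_0)-\phi(\bar x)\big).$$
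\end{enumerate}
\end{theorem}
\begin{proof}
We work on the event of Proposition~\ref{prop:key}, or on $\mathcal E$ if $\bar q=0$. Proposition~\ref{prop:criterion} with $m=\gamma/2$ gives (i), and it gives~\eqref{eq:EB} with $K$ depending only on $\gamma$.

Let $x\ge0$ and use the notation of Lemma~\ref{lem:descent}, where now $L\le\sigma+6$. Then
$$\|x-\bar x\|\le\|d\|+K\|e\|\le(1+KL)\|d\|,$$
which is the first inequality in (ii). The second one follows by taking $\sigma=7$ here and using $\frac72\|d\|^2\le\phi(x)-\phi(y)\le\phi(x)-\phi(\bar x)$.

Since $y$ is a KKT point of $(\mathcal P_{q+e})$, we have $\ip{Qy+q+e,y-\bar x}\le0$. Hence, by~\eqref{eq:EB} and Lemma~\ref{lem:descent},
\begin{align*}
\phi(y)-\phi(\bar x)&=\ip{Qy+q,y-\bar x}-\tfrac12\ip{Q(y-\bar x),y-\bar x}\\
&\le(K+3K^2)\|e\|^2\le M\big(\phi(x)-\phi(y)\big),
\end{align*}
where $M:=2(\sigma+6)(K+3K^2)$. Equivalently,
$$\phi(y)-\phi(\bar x)\le\frac M{1+M}\big(\phi(x)-\phi(\bar x)\big).$$
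As $x_{k+1}\ge0$ and $\phi(x_{k+1})\le\phi(y_k)$, assertion (iii) follows after decreasing $c$.
\end{proof}

\begin{remark}
With the choice $\sigma=\lambda_{\max}(Q)+0.01$ reported in~\cite{ACV}, the rate in (iii) depends only on $\gamma$. Also, for $r\ge0$, the uninvadable equilibria of the system $\dot x_i=x_i(r_i-x_i+(Wx)_i/t)$ are the KKT points of~\eqref{eq:P} with $q=-tr$. Thus, (i) contains the uniqueness prediction mentioned in Section~\ref{sec:intro}.
\end{remark}

One might expect strict copositivity of the Gaussian matrix to be enough for every linear term chosen independently of it. This is not so.

\begin{proposition}\label{prop:example}
Let $h>0$ be sufficiently small and $t=\sqrt2(1+h/10)$. Let $W$ be a GOE matrix. Let $q$ be independent of $W$, with independent entries equal to $-3$, $1$ and $0$ with probabilities $h$, $h$ and $1-2h$. Then \eqref{eq:P} has at least two local minimizers, with probability tending to one.
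\end{proposition}
\begin{proof}
Let $\Omega$ have the law of $q_1$, and let $Z\sim\mathcal N(0,1)$ be independent of it. For $\tau>0$, put
$$a:=\big(\EE((Z-\tau\Omega)^+)^2\big)^{1/2},\qquad\kappa:=\PP(Z>\tau\Omega),\qquad F(\tau):=\frac{t/2-a}{\tau^2}.$$
Then $\kappa=\frac12+h\,\PP(\tau<Z<3\tau)$, and Gaussian integration by parts gives
$$a^2-\kappa=-\tau\,\EE\,\Omega(Z-\tau\Omega)^+=h\tau\big(3\,\EE(Z+3\tau)^+-\EE(Z-\tau)^+\big)>0.$$
It follows that, for fixed $\tau$,
$$\tau^3F'(\tau)=a+\frac\kappa a-t=2\sqrt\kappa-t+O(h^2)=\sqrt2\,h\Big(\PP(\tau<Z<3\tau)-\frac1{10}\Big)+O(h^2).$$
The probability on the right exceeds $0.24$ at $\tau=\frac12$ and is below $0.002$ at $\tau=3$. Thus, for small $h$, there is $\tau_*\in{]\frac12,3[}$ with $F(\tau_*)>\max\{F(\frac12),F(3)\}$.

By Lemma~\ref{lem:SF} and~\eqref{eq:conc}, applied conditionally on $q$, the minimum of $\phi/n$ over the feasible points of norm $\sqrt n/\tau_*$ is at least $F(\tau_*)-o(1)$ in probability.

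For upper bounds, we use a message passing iteration like that of~\cite{MR}. Apply Lemma~\ref{lem:SE} with $\omega=q$, $X_0=1$ and $X_{k+1}=(Z_k-\tau\Omega)^+/a$. Then $\EE X_k^2=1$, $R_{k,k-1}=\kappa/a$, and the other coefficients vanish. The correlations $c_k:=\EE X_kX_{k-1}$ satisfy $c_{k+1}=\Theta(c_k)$, where $\Theta(c):=a^{-2}\,\EE(Z-\tau\Omega)^+(Z'-\tau\Omega)^+$ and $Z,Z'$ are standard Gaussian variables with correlation $c$. Since $\Theta(1)=1$ and $0\le\Theta'\le\kappa/a^2<1$, we have $c_k\to1$. By Lemma~\ref{lem:SE}, $\|v_k\|^2/n\to1$ and
$$\frac{\phi(v_k/\tau)}n\to\frac1{\tau^2}\Big(\frac t2-\frac{\kappa c_k}a-\frac{a^2-\kappa}a\Big),$$
which is arbitrarily close to $F(\tau)$ for large $k$.

Taking $\tau=\frac12$ and $\tau=3$, we find a feasible point on each side of the sphere of radius $\sqrt n/\tau_*$ whose value is below the minimum on the feasible part of that sphere. As $t>\sqrt2$, the function $\phi$ is coercive on the orthant with probability tending to one. It therefore has a local minimizer on each side.
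\end{proof}

\section{Testing copositivity below the threshold}\label{sec:below}
In this section $q=0$ and Assumption~\ref{as:start} holds. The test of~\cite{Durr,ACV} runs the algorithm until $\phi(x_k)<0$. Up to positive factors, the DCA iterates are
\begin{equation}\label{eq:power}
v_{k+1}=(sv_k+Wv_k)^+,
\end{equation}
with $s=\sigma-t$. We first study~\eqref{eq:power} for a fixed number $s\ge2$, where $v_0$ has independent entries distributed as $X_0$.

In Lemma~\ref{lem:SE}, take $\Omega=X_0$ and define the functions $f_k$ recursively by
\begin{equation}\label{eq:limit}
X_{k+1}:=V_k^+,\qquad V_k:=sX_k+Z_k+\sum_{i<k}R_{k,i}X_i.
\end{equation}
These functions are Lipschitz, and Remark~\ref{rem:indep} applies. The sum in~\eqref{eq:limit} cancels the one in the definition of $z_k$. Hence the vectors $v_k$ of Lemma~\ref{lem:SE} are exactly those of~\eqref{eq:power}, and $V_k$ describes the entries of $(sI+W)v_k$. Define $N_k>0$, $r_k$ and $\theta_k\in[0,\pi/2]$ by
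$$N_k^2:=\EE X_k^2,\qquad r_k:=\frac{\EE X_kV_k}{N_k^2},\qquad\cos\theta_k:=\frac{\EE X_kX_{k+1}}{N_kN_{k+1}}.$$
Thus, $r_k$ is the limit of $s+\ip{Wv_k,v_k}/\|v_k\|^2$, and $\theta_k$ is the limiting angle between consecutive iterates. The first lemma says that the iterates make progress whenever they turn.

\begin{lemma}\label{lem:progress}
We have $r_0=s$ and, for all $k\ge0$,
$$r_k\le\frac{N_{k+1}}{N_k}\le r_{k+1}\qquad\text{and}\qquad\theta_k^2\le2\log\frac{r_{k+1}}{r_k}.$$
\end{lemma}
\begin{proof}
Since $Z_0$ is independent of $X_0$, we have $r_0=s$. From $X_k\ge0$ and $V_k\le X_{k+1}$ we get $r_k\le(N_{k+1}/N_k)\cos\theta_k$.

Let $B:=sI+W$ and $w:=v_{k+1}/N_{k+1}-v_k/N_k$. As $\ip{Bv_k,v_{k+1}}=\|v_{k+1}\|^2$, the quantity $\ip{Bw,w}/n$ converges to $r_{k+1}-2N_{k+1}/N_k+r_k$. This limit is nonnegative, because $\lambda_{\min}(B)\to s-2\ge0$. Hence $r_{k+1}\ge N_{k+1}/N_k$. It follows that $r_k/r_{k+1}\le\cos\theta_k\le e^{-\theta_k^2/2}$.
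\end{proof}

The second lemma says that the iterates can stop turning only when they are almost optimal.

\begin{lemma}\label{lem:response}
Let $k\ge0$ and $m\ge1$, and let $P$ be the probability of the event $A:=\{Z_j>0\text{ for }k\le j\le k+m\}$. Then
$$P\ge\frac12-\frac1{2\pi}\sum_{j=k}^{k+m-1}\theta_j\qquad\text{and}\qquad r_{k+m+1}^{\,m+1}\ge P\int\big(s+\sqrt P\,x\big)^m\,\nu(dx).$$
\end{lemma}
\begin{proof}
The variables $Z_j$ and $Z_{j+1}$ have correlation $\cos\theta_j$, so $\PP(Z_j>0\ge Z_{j+1})=\theta_j/(2\pi)$. This gives the first inequality.

By Remark~\ref{rem:indep}, $V_j\ne0$ almost surely. Differentiating~\eqref{eq:limit}, we obtain $\partial_jX_{j+1}=\one_{\{V_j>0\}}$ and
\begin{equation}\label{eq:deriv}
\partial_iX_{j+1}=\one_{\{V_j>0\}}\Big(s\,\partial_iX_j+\sum_{i<l<j}R_{j,l}\,\partial_iX_l\Big),\quad i<j.
\end{equation}
By induction on $j$, all these derivatives are nonnegative, and so are all the coefficients $R_{j,i}$. Consequently $V_j\ge Z_j$, and on $A$ the indicator in~\eqref{eq:deriv} equals one for $k\le j\le k+m$.

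The moments $M_l:=\int(s+\sqrt Px)^l\,\nu(dx)$ satisfy the Motzkin recursion
$$M_0=1,\qquad M_l=sM_{l-1}+P\sum_{i=0}^{l-2}M_iM_{l-2-i}.$$
We claim that
\begin{equation}\label{eq:claim}
\partial_iX_{j+1}\ge M_{j-i}\one_A\quad\text{and}\quad R_{j+1,i}\ge PM_{j-i},\qquad\text{for }k\le i\le j\le k+m.
\end{equation}
The second inequality follows from the first by taking expectations. The first holds for $j=i$. For $j>i$, induction on $j-i$ and~\eqref{eq:deriv} give, on $A$,
$$\partial_iX_{j+1}\ge sM_{j-i-1}+P\sum_{i<l<j}M_{j-1-l}M_{l-1-i}=M_{j-i}.$$
This proves~\eqref{eq:claim}.

On the other hand, the coefficients cannot be large. By Gaussian integration by parts, $\sum_{i<j}R_{j,i}Z_i$ is the orthogonal projection of $X_j$ onto the span of $Z_0,\ldots,Z_{j-1}$ in $L^2$. Since the $Z_i$ and the $X_i$ have the same Gram matrix, and all $R_{j,i}$ and $X_i$ are nonnegative,
$$N_j\ge\Big\|\sum_{i<j}R_{j,i}Z_i\Big\|_{L^2}=\Big\|\sum_{i<j}R_{j,i}X_i\Big\|_{L^2}\ge R_{j,k}N_k,\quad j>k.$$
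Take $j=k+m+1$. By Lemma~\ref{lem:progress} and~\eqref{eq:claim},
$$r_{k+m+1}^{\,m+1}\ge N_{k+m+1}/N_k\ge R_{k+m+1,k}\ge PM_m.\qedhere$$
\end{proof}

Combining the two lemmas, we obtain the second main result.

\begin{theorem}\label{th:below}
Let $q=0$ and $t\in\RR$, and suppose that Assumption~\ref{as:start} holds. Let $\sigma>\max\{0,\lambda_{\max}(Q)\}$ be such that $\sigma-t$ converges in probability to a constant $s$. There is $C>0$, depending only on $s$, such that for every $\gamma\in{]0,1]}$ and
$$K:=\big\lceil C\gamma^{-3}\log^2(2/\gamma)\big\rceil,$$
the following statements hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item For every choice of $\alpha$, $\beta$ and the trial step-sizes, Algorithm~\ref{alg:BDCA} performs at least $K$ iterations, and the first $K$ of them coincide with those of DCA.
\item The point $x_K$ is nonzero and
$$\frac{\ip{Qx_K,x_K}}{\|x_K\|^2}<t-\sqrt2+\gamma.$$
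\end{enumerate}
In particular, if $t\le\sqrt2-\gamma$, then $\phi(x_K)<0$, so $x_K$ certifies that $Q$ is not copositive.
\end{theorem}
\begin{proof}
Since $\lambda_{\max}(Q)\to t+2$, we have $s\ge2$. Put $\Lambda:=s+\sqrt2$. By Lemma~\ref{lem:progress}, the gap $\Lambda-r_k$ is nonincreasing and starts at $\sqrt2$. Given $h\in{]0,1]}$, we bound the length of the interval of indices
$$\mathcal K_h:=\{k\mid h\le\Lambda-r_k\le2h\}.$$

Suppose that $k,\ldots,k+m+1\in\mathcal K_h$ and that $\sum_{j=k}^{k+m-1}\theta_j\le h$. In Lemma~\ref{lem:response} we then have $\frac13\le P\le\frac12$ and $2\sqrt P\ge\sqrt2-h/2$. The function $s+\sqrt Px$ is nonnegative on $[-2,2]$, and it is at least $\Lambda-\frac34h$ on $[2-h/4,2]$. This last interval has $\nu$-measure at least $c_0h^{3/2}$, for an absolute constant $c_0>0$. Hence
$$(\Lambda-h)^{m+1}\ge\frac{c_0}3h^{3/2}\Big(\Lambda-\frac34h\Big)^m,\quad\text{so that}\quad\Big(1+\frac h{4\Lambda}\Big)^m\le\frac{3\Lambda}{c_0h^{3/2}}.$$
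This is false for $m:=\lceil C_1h^{-1}\log(2/h)\rceil$, if $C_1$ is large in terms of $s$.

With this $m$, every block of $m+2$ consecutive indices of $\mathcal K_h$ therefore has $\sum_{j=k}^{k+m-1}\theta_j>h$. By Lemma~\ref{lem:progress} and the Cauchy--Schwarz inequality, $\log r_j$ increases by at least $h^2/(2m)$ along the block. Its total increase along $\mathcal K_h$ is at most $h/2$, because $r_j\ge2$. Thus $\mathcal K_h$ contains at most $m/h$ disjoint blocks, and
$$|\mathcal K_h|\le(m/h+1)(m+2)\le C_2h^{-3}\log^2(2/h).$$
Summing over $h=1,\frac12,\frac14,\ldots$, down to the first value that does not exceed $\gamma$, we conclude that
\begin{equation}\label{eq:rK}
r_K>s+\sqrt2-\gamma,
\end{equation}
provided that $C$ is large in terms of $s$.

We now return to the algorithm. Since $\|W\|$ is bounded in probability, replacing $s$ by $\sigma-t$ in~\eqref{eq:power} changes each of $v_0,\ldots,v_K$ by $o(\sqrt n)$ in norm. The limits given by Lemma~\ref{lem:SE} are therefore unaffected, and~\eqref{eq:rK} proves (ii) for DCA.

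Finally, we have $\PP(X_k>0)>0$, and $V_k$ is a nondegenerate Gaussian variable conditionally on $\mathcal G_k$, by Remark~\ref{rem:indep}. Hence $\PP(X_k>0,\ V_k<0)>0$. By Lemma~\ref{lem:SE}, with probability tending to one, each of the first $K$ steps of DCA sends some positive coordinate to zero. Then $d_k\ne0$ and $I(y_k)\not\subseteq I(x_k)$, so Algorithm~\ref{alg:BDCA} takes $\lambda_k=0$. Induction on $k$ proves (i), and hence (ii) for BDCA.
\end{proof}

\begin{remark}
For GOE matrices, \eqref{eq:conc} and~\eqref{eq:sqrt2} show that, with high probability, no nonnegative unit vector gives a value below $t-\sqrt2-o(1)$. The constant $\sqrt2$ in (ii) is thus optimal, and the test detects noncopositivity at every fixed distance below the threshold. The choice $\sigma=\max\{0,\lambda_{\max}(Q)\}+0.01$ is admissible. The constant $C$ in the proof is bounded when $s$ ranges over a bounded set. Note also that, by (i), the certificate is found before the line search is ever activated.
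\end{remark}

\section{Concluding remarks}\label{sec:conclusions}
For Gaussian Hessians on the orthant, the behavior of DCA and BDCA is governed by copositivity rather than by convexity. At a fixed distance above the threshold, and for balanced linear terms, the algorithms converge to the global minimizer from every feasible point at a dimension-free linear rate. At a fixed distance below it, with no linear term and a random starting point, they disprove copositivity in a number of iterations that does not grow with the dimension.

Our bounds hold for all trial step-sizes, so they do not show that BDCA is faster than DCA on these problems. We have not treated the critical window $t=\sqrt2+o(1)$, and we do not claim that the exponent $3$ in Theorem~\ref{th:below} is optimal. It remains open whether Theorem~\ref{th:above} extends to non-Gaussian entries, and whether there is an analogous threshold for the $\ell_1$ and $\ell_\infty$ trust-region subproblems tested in~\cite{ACV}.

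\end{document}
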